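\documentclass[prx,onecolumn,nofootinbib]{revtex4-1}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Nout}{N_{\mathrm{out}}}
\newcommand{\Ntot}{N_{\mathrm{tot}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{Tr}

\begin{document}

\title{Width-over-sample-size bounds for the generalisation gap of deep neural networks regularised towards a random initialisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A mean field argument of Ariosto \emph{et al.} suggests that the average generalisation gap of a fully trained deep neural network (DNN) is at most of order $\Nout/P$, where $\Nout$ is the width of the last hidden layer and $P$ is the number of examples. We prove finite-size laws of this kind for arbitrary data distributions with bounded inputs, at fixed depth, for bounded Lipschitz losses, and with weight decay of fixed strength centred at a Gaussian initialisation. In the feature-learning scaling, for Lipschitz architectures whose weight matrices have bounded spectral norm and at most $n$ rows and columns, every algorithm with mean optimisation error $\eta\le1$ has gap $O(n/P+\sqrt{\eta n/P})$. Global minimisers thus have gap $O(n/P)$, although the problem is non-convex and can have order $n^2$ parameters. In the neural tangent scaling, for fully-connected networks with non-increasing hidden widths and smooth activations before the last hidden layer, the gap is at most $\eta+O(\Nout/P)$, whatever the other widths and the input dimension. Lower bounds show that weight decay centred at zero can give a gap of order $P^{-1/2}$, that $\Nout$ alone does not give a $1/P$ law in the feature-learning scaling, and that the factor $n$ is optimal over our class of architectures.
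\end{abstract}

\maketitle

\section{Introduction}

Deep neural networks (DNNs) are routinely trained with many more parameters than examples. A basic task for theory is to identify the quantity that replaces the parameter count $\Ntot$ in controlling the generalisation gap, the difference between test and training errors. A second task is to find how fast this gap closes with the size $P$ of the dataset.

Ariosto, Pacelli, Ginelli, Gherardi and Rotondo \cite{ariosto} proposed an answer to both. They computed with replicas the average gap of a linear readout on $\Nout$ frozen features, and found that, after normalisation, it is asymptotically at most $2\Nout/P$ for any choice of the features. They then argued that the same bound applies to fully trained networks, and supported this numerically. The proposal is that optimisation turns the classical $\sqrt{\Ntot/P}$ into a \emph{width} divided by $P$. Its difficulty is that trained features are not frozen. They depend on the data, and in a non-convex landscape one example can move the minimiser to a distant valley.

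The rigorous results that we know of fall into two groups. (i) Uniform bounds apply to non-convex networks, but decay no faster than $P^{-1/2}$. For width $n$, bounded spectral norms and bounded distance from a reference point they give $\sqrt{n/P}$ up to logarithms \cite{bft}, and under further restrictions the width can be removed \cite{grs,dg,ms}. (ii) Bounds of order $1/P$ rest on convexity \cite{be}, on a variance condition \cite{bbm} that fails for general non-convex classes \cite{lbw}, on widths large enough to make training nearly convex \cite{rk,ttm}, or on a positive temperature \cite{rrt,acs}. Recent stability results for nonlinear models assume a stable sub-network \cite{elharzli}, or are expressed through the geometry of the trained solution \cite{kharel}.

In this manuscript we prove width-over-$P$ laws with all layers trained, without any such hypothesis on the landscape. We work at fixed depth, with bounded inputs and a bounded Lipschitz loss, and we centre a weight decay of fixed strength at the Gaussian initialisation. Our central result, Theorem~\ref{thm1}, covers Lipschitz architectures whose weight matrices have bounded spectral norm and dimensions at most $n$, in the scaling where features are learnt. Any algorithm that misses the minimum of the training objective by $\eta\le1$ on average has gap $O(n/P+\sqrt{\eta n/P})$. This interpolates between the uniform rate $\sqrt{n/P}$ and its square. Theorem~\ref{thm2} gives the law $O(\Nout/P)$ itself for global minimisers in the neural tangent scaling, when hidden widths do not increase and all activations but the last are smooth. Three lower bounds then delimit these statements. In particular, the proposal of Ref.~\cite{ariosto} is false without restrictions.

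The mechanism is that the initialisation acts as a random field, and random fields round first-order transitions \cite{imryma,aw}. The idea of controlling a susceptibility by averaging over such a field comes from that literature (see also \cite{chatterjee}). In online learning, random linear perturbations are likewise known to stabilise non-convex minimisation \cite{agh,sn,hazan}, at a cost governed by the dimension or the Gaussian width of the whole parameter set. The new step here is to pay for the \emph{rows plus columns} of each weight matrix rather than for its entries, even though the input of that matrix is itself being learnt.

\section{Generalisation gap of randomly anchored models}
\label{sec:setting}

The training set $\mathcal T=\{(x^\mu,y^\mu)\}_{\mu=1}^P$ consists of independent draws from an arbitrary distribution. The labels may come from any teacher and may be noisy. The student $f_\theta$ depends continuously on weights $\theta\in\Theta$, where $\Theta$ is either $\R^{\Ntot}$ or a compact convex subset with non-empty interior. We write $\|\cdot\|$ and a dot for the Euclidean (Frobenius) norm and product, and $\|\cdot\|_\op$ for the spectral norm.

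The loss $\ell(f,y)$ takes values in $[0,1]$ and is $1$-Lipschitz in $f$ over the outputs that the student can produce. Up to normalisation, this includes the quadratic loss with bounded outputs and labels, the truncated quadratic loss, and ramp losses for classification. We abbreviate $\ell_\mu(\theta)=\ell(f_\theta(x^\mu),y^\mu)$.

The initialisation $\theta_0$ has independent $\mathcal N(0,\tau^2)$ entries and is independent of $\mathcal T$. With $u=\theta-\theta_0$ and $\lambda>0$, the training objective and its population version are
\begin{equation}
\cL_P(\theta)=\frac1P\sum_{\mu=1}^P\ell_\mu(\theta)+\lambda\|u\|^2,
\qquad
\cL(\theta)=\E_{\mathcal T}\,\cL_P(\theta).
\end{equation}
This regulariser has been used before, for instance in Ref.~\cite{hly}. An \emph{algorithm} is any measurable, possibly randomised, rule that returns $\hat\theta\in\Theta$ from $\mathcal T$ and $\theta_0$. Its average generalisation gap and its optimisation error are
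\begin{equation}
\Delta\epsilon=\E\big[\cL(\hat\theta)-\cL_P(\hat\theta)\big],
\qquad
\eta=\E\big[\cL_P(\hat\theta)-\min_\Theta\cL_P\big],
\end{equation}
where $\E$ averages over all randomness, including $\theta_0$. The penalty cancels in $\Delta\epsilon$, which is therefore the mean test loss minus the mean training loss. By construction,
\begin{equation}
\Delta\epsilon+\eta=\E\big[\cL(\hat\theta)-\min\cL\big]+\E\big[\min\cL-\min\cL_P\big].
\label{split}
\end{equation}
Both terms on the right are non-negative, the second because $\E_{\mathcal T}\min\cL_P\le\min\cL$. Every upper bound on the gap thus also bounds the excess regularised risk.

Our first step relates the gap to a susceptibility. Fix $b>1$, put $a=b\sqrt{2\pi}$, and take independent standard Gaussians $g_\mu$. Define the auxiliary Hamiltonian
\begin{equation}
\cH=\cL-aZ,\qquad Z(\theta)=\frac1P\sum_{\mu=1}^Pg_\mu\ell_\mu(\theta).
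\end{equation}
Brackets $\langle\cdot\rangle$ denote the average over two independent replicas $\theta,\theta'$ with density proportional to $e^{-\beta\cH}$ on $\Theta$. For any observable $O$ we write $O'=O(\theta')$ and $\delta O=O-O'$. For a function $Y$ of both replicas we set
\begin{equation}
\chi[Y]=\beta\lambda\,\E\langle Y\rangle .
\end{equation}
The temperature is only a tool of the proof and plays no role in the algorithm.

\begin{lemma}
\label{lem1}
Let $X_\beta=a\,\E\langle Z\rangle$ and $\rho_\beta=\E\langle\|u\|^2\rangle$. For every algorithm,
\begin{equation}
(b-1)\Delta\epsilon\le\eta+\liminf_{\beta\to\infty}X_\beta,
\qquad
X_\beta=\frac{\pi b^2}{\lambda P}\,\chi\big[(\delta\ell_1)^2\big].
\label{gapchi}
\end{equation}
Moreover, for all sufficiently large $\beta$,
\begin{equation}
\lambda\rho_\beta\le2+\lambda\,\E\dist(\theta_0,\Theta)^2+X_\beta .
\label{rho}
\end{equation}
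\end{lemma}

The second step is a sum rule, in which the factor $\beta$ contained in $\chi$ disappears.

\begin{lemma}
\label{lem2}
Let $V(\theta,\theta_0)\in\R^{\Ntot}$ be continuous in $\theta$ and locally Lipschitz in $\theta_0$. It may also depend on $\mathcal T$ and $g$. Suppose that $V$ and its $\theta_0$-derivatives are bounded by a polynomial in $(\theta,\theta_0,g)$. Then
\begin{equation}
\chi[\delta V\cdot\delta\theta]=\E\big\langle\tau^{-2}\,V\cdot\theta_0-\dv_0V\big\rangle ,
\label{sumrule}
\end{equation}
where $\dv_0$ is the divergence in $\theta_0$ at fixed $\theta$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{appA}. They reduce our problem to finding a field $V$ of small divergence for which $\delta V\cdot\delta\theta$ controls $(\delta\ell_1)^2$. The obvious choice $V=u$ has $-\dv_0V=\Ntot$, so it is of no use for overparametrised models. Better choices must exploit the layered structure.

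\section{Generalisation gap of fully trained DNNs}

\subsection{Feature-learning scaling}

Let $\theta=(W_1,\dots,W_L)$, where $W_l$ has $r_l$ rows and $c_l$ columns, and let $n=\max_l\{r_l,c_l\}$. The network computes
\begin{equation}
H_l=W_l\Phi_l,\qquad \Phi_l=\Phi_l(H_1,\dots,H_{l-1};x),\qquad f_\theta(x)=F(H_1,\dots,H_L;x).
\label{arch}
\end{equation}
The feature matrix $\Phi_l$ has $c_l$ rows and any number of columns. We call the architecture \emph{$B$-Lipschitz} if, for every input $x$, the maps $\Phi_l$ and $F$ are $B$-Lipschitz in the pre-activations and have norm at most $B$ when these vanish.

For bounded inputs, this includes fully-connected layers with ReLU or other Lipschitz activations, biases, pooling and skip connections. It also includes convolutions: the columns of $\Phi_l$ are then the patches, and $n$ counts channels times filter size, not pixels.

We take $\tau^2=s^2/n$, so that the initial matrices have spectral norm at most of order $s$. For fully-connected layers of comparable width this is the maximal-update scaling \cite{yanghu}, in which hidden representations can change by an amount comparable to their size. The weights range over
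\begin{equation}
\Theta_B=\{\theta:\ \|W_l\|_\op\le B\text{ for all }l\}.
\end{equation}

\begin{theorem}
\label{thm1}
Let $s>0$, $B\ge\max\{1,3s\}$ and $0<\lambda\le1$. In the setting of Sec.~\ref{sec:setting}, take a $B$-Lipschitz architecture, $\tau^2=s^2/n$ and $\Theta=\Theta_B$. For every data distribution, every $P$ and every algorithm with $\eta\le1$,
\begin{equation}
\Delta\epsilon\le C\left(\frac{n}{\lambda^2P}+\sqrt{\frac{\eta\,n}{\lambda^2P}}\right),
\label{main}
\end{equation}
where $C$ depends only on $L$, $B$ and $s$.
\end{theorem}

For a fully-connected network of constant width $\Nout$ and input dimension at most $\Nout$, global minimisers therefore have gap $O(\Nout/P)$ at fixed $\lambda$. This holds in particular in the regime $\Nout\ll P\ll\Ntot$ that motivated Ref.~\cite{ariosto}. Exact minimisation is not needed, since $\eta=O(n/P)$ gives the same rate.

The spectral constraint can be dropped at a small price. Suppose that the loss is bounded for all weights, and let $\hat\theta$ minimise $\cL_P$ over the whole space. Then $\lambda\|\hat\theta-\theta_0\|^2\le1$. If $B\ge3s+\lambda^{-1/2}$, the tail bound \eqref{tail} below gives $\hat\theta\in\Theta_B$ outside an event of probability $Le^{-n/2}$. Replacing $\hat\theta$ by a constrained minimiser on that event shows that $\Delta\epsilon\le Cn/(\lambda^2P)+2Le^{-n/2}$.

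Theorem~\ref{thm1} is proved in Appendix~\ref{appB}. With $U_l=W_l-W_l^0$, where $W_l^0$ is the initial matrix, the proof applies the sum rule to
\begin{equation}
V_l=U_l\Phi_l\Phi_l^T+U_lU_l^TU_l .
\label{field}
\end{equation}
The first term would suffice for frozen features. When the features move, it generates an error that the cubic term compensates. The divergence of the cubic term is only $(r_l+c_l+1)\|U_l\|^2$ in absolute value.

\subsection{Neural tangent scaling}

We next show that the last hidden layer alone controls the gap in the parametrisation of Ref.~\cite{jacot}. Consider a fully-connected network with inputs $\|x\|\le1$ in any dimension $D$:
\begin{equation}
\phi_1=x,\qquad h_l=W_l\phi_l\in\R^{n_l},\qquad \phi_{l+1}=\frac{\sigma_l(h_l)}{\sqrt{n_l}},\qquad f_\theta(x)=h_L .
\label{ntk}
\end{equation}
Here $n_L=1$ and $n_{L-1}=\Nout$. The activations act entrywise, are $1$-Lipschitz and satisfy $|\sigma_l(0)|\le1$. We call a hidden layer \emph{smooth} if the derivative of $\sigma_l$ exists and is $1$-Lipschitz. Let $N_*$ be the largest width of a non-smooth hidden layer, with $N_*=1$ if there is none.

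\begin{theorem}
\label{thm2}
In the setting of Sec.~\ref{sec:setting}, take the network \eqref{ntk} with $\tau=1$ and $\Theta=\R^{\Ntot}$. Suppose that $n_{l+1}\le Bn_l$ for $1\le l<L$. For every data distribution, every $P$ and every algorithm,
\begin{equation}
\Delta\epsilon\le\eta+C\,\frac{N_*}{P},
\end{equation}
where $C$ depends only on $L$, $B$ and $\lambda$. In particular, if all hidden layers before the last one are smooth, global minimisers satisfy $\Delta\epsilon\le C\Nout/P$.
\end{theorem}

The proof is in Appendix~\ref{appC}. No width is required to be large. A network with a narrow layer need not be close to its linearisation \cite{lzb}, so the theorem does not reduce to a statement about kernels.

\section{Lower bounds}

We now examine the hypotheses of these theorems. All results of this section concern global minimisers and the quadratic loss. The propositions are proved in Appendix~\ref{appD}.

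\subsection{Networks without a random anchor}

A small example already rules out an unrestricted $1/P$ law. Take a bias-free ReLU network whose first hidden layer has one unit, and train it without regularisation on equiprobable examples $x=y=\pm1$. Its output vanishes on one of the two inputs, so it fits the more frequent one. If $\hat p$ is the frequency of $x=1$, the gap is $\E|\hat p-1/2|\simeq(2\pi P)^{-1/2}$, whatever the later widths are. With ordinary weight decay, the same happens at all widths.

\begin{proposition}
\label{prop1}
Take any bias-free fully-connected ReLU network with at least one hidden layer. Let the inputs be rotationally invariant in dimension $D\ge2$, with $0<\E\|x\|^4<\infty$, and let $y=\|x\|$. If $\theta_0=0$, the weights are unconstrained and $\lambda>0$ is fixed and small enough, then $\liminf_{P\to\infty}\sqrt P\,\Delta\epsilon>0$.
\end{proposition}

\subsection{Dependence on the width}

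The next two examples have bounded outputs and labels. They fall under Theorem~\ref{thm1} once the objective is divided by an absolute constant. The first shows that $n$ cannot be replaced there by any function of $\Nout$, even for ordinary ReLU networks.

\begin{proposition}
\label{prop2}
There is an absolute constant $s>0$ with the following property. Let $1\le\Nout\le n$, and take the bias-free ReLU network with scalar input and hidden widths $n$ and $\Nout$. Set $\tau^2=s^2/n$, $B=3$ and $\lambda=1$. For some distribution with $x=1$ and noisy labels in $[0,4]$,
\begin{equation}
\Delta\epsilon\ge\frac1{12\sqrt P}\qquad\text{for all }P\le n .
\end{equation}
\end{proposition}

The second shows that the linear dependence on $n$ is optimal over the class \eqref{arch}. Its output map is Lipschitz but does not act entrywise.

\begin{proposition}
\label{prop3}
Let $s=1$, $B=3$ and $0<\lambda\le1$. For every $n$ there are a $B$-Lipschitz architecture with $L=1$ and a noiseless teacher on three inputs such that $\liminf_{P\to\infty}P\,\Delta\epsilon\ge n/(16\lambda)$.
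\end{proposition}

\section{Discussion and Future Perspectives}

Under the hypotheses above, optimisation does turn a square-root bound into a width divided by $P$, as anticipated in Ref.~\cite{ariosto}. Optimality of the readout alone is not enough for this. In Propositions~\ref{prop1} and~\ref{prop2} the gap is large because two distant networks have almost the same population objective, so that sampling noise chooses between them. The sum rule limits how often such near-ties can occur when the regulariser has a random centre.

The main limitations are the following. (i) The bounds concern the average gap. Its value on a single dataset generally fluctuates on the scale $P^{-1/2}$. (ii) We do not obtain the prefactor $2$ of Ref.~\cite{ariosto}. Our constants grow rapidly with depth and diverge as $\lambda\to0$, so the interpolating limit is not covered. (iii) We do not prove that gradient descent achieves a small $\eta$. (iv) Where width-independent bounds of order $P^{-1/2}$ apply, they are smaller than \eqref{main} for $P\ll n^2$. (v) Theorem~\ref{thm2} requires the quadratic loss to be truncated, and it charges every ReLU layer its width.

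For ordinary ReLU networks in the setting of Proposition~\ref{prop2}, the worst-case value of $P\,\Delta\epsilon$ now lies between order $\sqrt n$ and order $n$. Finding the exact exponent is a natural next problem.

\appendix

\section{Two-replica estimates}
\label{appA}

Put $G=P^{-1}\sum_\mu|g_\mu|$, so that
\begin{equation}
-aG\le\cH-\lambda\|u\|^2\le1+aG .
\label{osc}
\end{equation}
The Gibbs measure is thus either compactly supported or within a factor $e^{\beta(1+2aG)}$ of a Gaussian. This justifies the differentiations and Gaussian integrations by parts below.

\subsection*{Proof of Lemma~\ref{lem1}}

We may assume $\eta<\infty$. By \eqref{split}, $\E[\cL(\hat\theta)-\min\cL]\le\Delta\epsilon+\eta$. Hence
\begin{equation}
(b-1)\Delta\epsilon-\eta\le\E\min\cL+\E\max_\Theta\big[b(\cL-\cL_P)-\cL\big].
\end{equation}
We symmetrise while keeping the offset $-\cL$, in the spirit of Ref.~\cite{lrs}. Let $\tilde\ell_\mu$ be the losses on an independent training set, and let $\xi_\mu$ be independent uniform signs. Then
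\begin{align}
\E\max\big[b(\cL-\cL_P)-\cL\big]
&\le\E\max\Big[\frac bP\sum_\mu\xi_\mu(\tilde\ell_\mu-\ell_\mu)-\cL\Big]\nonumber\\
&\le\E\max\Big[\frac{2b}P\sum_\mu\xi_\mu\ell_\mu-\cL\Big]
\le\E\max[aZ-\cL].
\end{align}
The first step uses Jensen's inequality and exchangeability, and the second uses convexity of the maximum. The third is Jensen's inequality with $g_\mu=\xi_\mu|g_\mu|$ and $a\,\E|g_\mu|=2b$. Therefore $(b-1)\Delta\epsilon-\eta\le\E[\min\cL-\min\cH]$.

The function $\cH$ is continuous and coercive, so $\langle\cH\rangle$ decreases to $\min\cH$ as $\beta\to\infty$. By monotone convergence, $\E\langle\cH\rangle\to\E\min\cH$. Since $\min\cL-\langle\cH\rangle\le a\langle Z\rangle$, the inequality in \eqref{gapchi} follows. The identity in \eqref{gapchi} follows from exchangeability and integration by parts in $g_1$:
\begin{equation}
\E\langle Z\rangle=\E\,g_1\langle\ell_1\rangle=\frac{\beta a}{2P}\,\E\langle(\delta\ell_1)^2\rangle .
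\end{equation}

Finally, evaluate $\cH$ at the point of $\Theta$ nearest to $\theta_0$, which is independent of $g$. This gives $\E\min\cH\le1+\lambda\E\dist(\theta_0,\Theta)^2$. Since $\lambda\|u\|^2\le\cH+aZ$, we obtain \eqref{rho}. \qed

\subsection*{Proof of Lemma~\ref{lem2}}

The Hamiltonian depends on $\theta_0$ only through $\lambda\|\theta-\theta_0\|^2$, and $\Theta$ does not depend on it. Hence
\begin{equation}
\dv_0\langle V\rangle=\langle\dv_0V\rangle+2\beta\lambda\big(\langle V\cdot\theta\rangle-\langle V\rangle\cdot\langle\theta\rangle\big)
=\langle\dv_0V\rangle+\beta\lambda\langle\delta V\cdot\delta\theta\rangle .
\end{equation}
Integration by parts gives $\E\dv_0\langle V\rangle=\tau^{-2}\E\,\theta_0\cdot\langle V\rangle$, which proves \eqref{sumrule}. \qed

\section{Proof of Theorem~\ref{thm1}}
\label{appB}

Constants in this appendix depend only on $L$, $B$ and $s$. All features are evaluated at the input $x^1$. By induction on $l$, we have $\|\Phi_l\|\le C$ on $\Theta_B$.

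We use the standard fact that an $r\times c$ standard Gaussian matrix has expected spectral norm at most $\sqrt r+\sqrt c$, and exceeds this value by more than $t$ with probability at most $e^{-t^2/2}$ \cite{ds}. For $\omega_l=\|W_l^0\|_\op$ it gives
\begin{equation}
\Pr\big(\omega_l>s(2+t)\big)\le e^{-nt^2/2}.
\label{tail}
\end{equation}
Since $B\ge\max\{1,3s\}$, it follows that
\begin{equation}
\E\big[n\omega_l^4\,\mathbf 1_{\omega_l>B}\big]\le C,
\qquad
\E\dist(\theta_0,\Theta_B)^2\le\sum_l\E\big[n\omega_l^2\,\mathbf 1_{\omega_l>B}\big]\le C .
\label{moments}
\end{equation}

\subsection*{A matrix inequality}

\begin{lemma}
\label{lem3}
Let $(U,\Phi)$ and $(U',\Phi')$ be two pairs of matrices of the same shapes, with $U\Phi$ defined. Put $\Delta=U-U'$ and $V=U\Phi\Phi^T+UU^TU$. Then
\begin{equation}
\|\Delta\Phi\|^2\le\delta V\cdot\Delta+\|\delta(\Phi\Phi^T)\|^2 .
\end{equation}
\end{lemma}

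\begin{proof}
Let $p=U'^T\Delta$ and $q=U^T\Delta$. From $\delta(U\Phi\Phi^T)=\Delta\Phi\Phi^T+U'\delta(\Phi\Phi^T)$ we get
\begin{equation}
\delta(U\Phi\Phi^T)\cdot\Delta=\|\Delta\Phi\|^2+\delta(\Phi\Phi^T)\cdot p
\ge\|\Delta\Phi\|^2-\|\delta(\Phi\Phi^T)\|^2-\tfrac14\|p\|^2 .
\label{lin}
\end{equation}
For the cubic term, put $U_t=U'+t\Delta$. Then
\begin{equation}
\frac{d}{dt}(U_tU_t^TU_t)\cdot\Delta=\|\Delta U_t^T\|^2+\tr\big[(\Delta U_t^T)^2\big]+\|U_t^T\Delta\|^2\ge\|U_t^T\Delta\|^2,
\end{equation}
because $|\tr(M^2)|\le\|M\|^2$ for every square matrix $M$. Since $U_t^T\Delta=(1-t)p+tq$, integration over $[0,1]$ gives
\begin{equation}
\delta(UU^TU)\cdot\Delta\ge\tfrac13\big(\|p\|^2+p\cdot q+\|q\|^2\big)\ge\tfrac14\|p\|^2 .
\end{equation}
Adding this to \eqref{lin} proves the lemma.
\end{proof}

\subsection*{Susceptibility of the layers}

Apply Lemma~\ref{lem2} to the field that equals \eqref{field} in the block of $W_l$ and vanishes in the other blocks. At fixed $\theta$, the features $\Phi_l$ do not depend on $\theta_0$. For any matrix $U$,
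\begin{equation}
\frac{\partial(UU^TU)_{ij}}{\partial U_{ij}}=(U^TU)_{jj}+U_{ij}^2+(UU^T)_{ii}.
\end{equation}
Consequently
\begin{equation}
-\dv_0V_l=r_l\|\Phi_l\|^2+(r_l+c_l+1)\|U_l\|^2\le Cn(1+\|U_l\|^2).
\end{equation}

For the other term of the sum rule, duality of the spectral and nuclear norms and $\|U_l\|_\op\le B+\omega_l$ give
\begin{equation}
\tau^{-2}\,V_l\cdot W_l^0\le\frac n{s^2}\,\omega_l(B+\omega_l)\big(\|\Phi_l\|^2+\|U_l\|^2\big).
\end{equation}
If $\omega_l\le B$, the right side is at most $Cn(1+\|U_l\|^2)$. If $\omega_l>B$, then $\|U_l\|^2\le4n\omega_l^2$ and the right side is at most $Cn^2\omega_l^4$. By \eqref{moments}, this second case contributes at most $Cn$ to the expectation. Hence
\begin{equation}
\chi[\delta V_l\cdot\delta W_l]\le Cn(1+\rho_\beta).
\label{perim}
\end{equation}

The replicas share $\theta_0$, so $\delta U_l=\delta W_l$. We also have
\begin{equation}
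\delta H_l=\delta W_l\,\Phi_l+W_l'\,\delta\Phi_l,\qquad
\|\delta(\Phi_l\Phi_l^T)\|\le C\|\delta\Phi_l\|,\qquad
\|\delta\Phi_l\|^2\le B^2\sum_{k<l}\|\delta H_k\|^2 .
\end{equation}
Lemma~\ref{lem3} and \eqref{perim} therefore give
\begin{equation}
\chi\big[\|\delta H_l\|^2\big]\le Cn(1+\rho_\beta)+C\sum_{k<l}\chi\big[\|\delta H_k\|^2\big].
\end{equation}
By induction on $l$, and because $F$ and the loss are Lipschitz,
\begin{equation}
\chi\big[(\delta\ell_1)^2\big]\le C_1n(1+\rho_\beta).
\label{chibound}
\end{equation}
The constant $C_1$ does not depend on $b$, $\beta$ or $\lambda$.

\subsection*{Closing the estimate}

Let $\kappa=n/(\lambda^2P)$. Combining \eqref{gapchi}, \eqref{rho}, \eqref{moments} and \eqref{chibound}, and using $\lambda\le1$, we find for large $\beta$ that
\begin{equation}
X_\beta\le\pi C_1b^2\kappa\,(\lambda+\lambda\rho_\beta)\le\pi C_1b^2\kappa\,(C_2+X_\beta).
\end{equation}
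Here $X_\beta\le a\,\E G$ is finite. Put $c_0=1/(2\pi C_1)$. Whenever $b^2\kappa\le c_0$, the last term can be absorbed on the left, and Lemma~\ref{lem1} yields
\begin{equation}
(b-1)\Delta\epsilon\le\eta+C_3b^2\kappa .
\end{equation}
If $\kappa>c_0/4$, the theorem follows from $\Delta\epsilon\le1$. Otherwise choose $b=\max\{2,\sqrt{c_0\eta/\kappa}\}$, which satisfies $b^2\kappa\le c_0$ because $\eta\le1$. Then $\Delta\epsilon\le2\eta/b+2C_3b\kappa\le C(\kappa+\sqrt{\eta\kappa})$. \qed

\section{Proof of Theorem~\ref{thm2}}
\label{appC}

We take $b=2$, and constants now depend only on $L$, $B$ and $\lambda$. The network is evaluated at $x^1$, and a superscript $0$ denotes evaluation at $\theta_0$. The plan is to enclose all the gradients of the network near $\theta_0$ in one ellipsoid of trace $O(N_*)$.

\subsection*{Localisation}

Since $X_\beta\le a$, Eq.~\eqref{rho} gives $\rho_\beta\le C$ for large $\beta$. Let $R^2=4(1+aG)/\lambda$, and let $\mathcal B$ be the ball $\|u\|\le R$. By \eqref{osc}, the Gibbs measure has density at most $e^{\beta(1+2aG)}$ with respect to the Gaussian law proportional to $e^{-\beta\lambda\|u\|^2}$. Under that law, $e^{\beta\lambda\|u\|^2/2}$ has mean $2^{\Ntot/2}$. Markov's inequality gives
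\begin{equation}
\langle\mathbf 1_{\theta\notin\mathcal B}\rangle\le2^{\Ntot/2}e^{-\beta}.
\label{loc}
\end{equation}
Because $|\delta\ell_1|\le1$, replicas outside $\mathcal B$ contribute nothing to $\chi[(\delta\ell_1)^2]$ in the limit $\beta\to\infty$.

Define
\begin{equation}
K=2+R+\sum_{l=1}^L\|\phi_l^0\|+\sum_{l=1}^{L-1}\frac{\|W_{l+1}^0\|_\op}{\sqrt{n_l}} .
\end{equation}
Each moment of $K$ is bounded independently of $P$, $D$ and the widths. For the last sum, this follows from $n_{l+1}\le Bn_l$ and the Gaussian bound of Appendix~\ref{appB}. For the first sum, use $\|\phi_{l+1}^0\|\le1+\|h_l^0\|/\sqrt{n_l}$ and the fact that, given $\phi_l^0$, the entries of $h_l^0$ are independent $\mathcal N(0,\|\phi_l^0\|^2)$.

We write $K^\bullet$ for a power of $K$ whose exponent depends only on $L$. Let $\nabla$ denote differentiation in $\theta_0$. For $l\ge2$,
\begin{equation}
\|\nabla h_l^0\|_\op\le\|\phi_l^0\|+K\|\nabla h_{l-1}^0\|_\op,
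\qquad
h_l-h_l^0=U_l\phi_l+W_l^0(\phi_l-\phi_l^0),
\end{equation}
and for $l=1$ the last term of each relation is absent. By induction, for $\theta\in\mathcal B$,
\begin{equation}
\|\nabla h_l^0\|_\op\le K^\bullet,\qquad
\|h_l-h_l^0\|\le K^\bullet,\qquad
\|\phi_{l+1}-\phi_{l+1}^0\|\le K^\bullet/\sqrt{n_l}.
\label{forward}
\end{equation}

\subsection*{An ellipsoid containing the gradients}

Call a matrix-valued function $A(\theta_0)$ \emph{tame} if it is locally Lipschitz and $\|A\|+\|\nabla A\|\le K^\bullet$ almost everywhere, where $\|\nabla A\|^2=\sum_j\|\partial_jA\|^2$. It may also depend on $x^1$ and $R$. The vectors $\phi_l^0$ are tame, because $\|\nabla\phi_{l+1}^0\|\le\|\nabla h_l^0\|/\sqrt{n_l}\le\|\nabla h_l^0\|_\op$. Hence $K$ is tame. By the product rule, tensor products of tame functions are tame.

Say that a vector $v(\theta,\theta')$ has \emph{size} $\nu$ if there is one tame $A$ such that, for all $\theta,\theta'\in\mathcal B$, we can write $v=Az$ with $\|z\|^2\le\nu$. The following rules hold.

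\begin{enumerate}
\item[(a)] If $v\in\R^m$ and $\|v\|\le K^\bullet\sqrt{\nu/m}$, then $v$ has size $\nu$. Take $A=K^\bullet I_m/\sqrt m$.

\item[(b)] The sum or concatenation of two vectors of size $\nu$ has size $\nu$. Use $\sqrt2$ times the corresponding block matrix. A tensor product of vectors of sizes $\nu_1$ and $\nu_2$ has size $\nu_1\nu_2$.

\item[(c)] Multiplication by $(W_{l+1}^0)^T/\sqrt{n_l}$ preserves size. This matrix has spectral norm at most $K$. The derivatives that fall on it have total squared norm $\sum_{i}\sum_{j=1}^{n_l}\|A_i\|^2/n_l=\|A\|^2$, where $A_i$ is row $i$ of $A$.

\item[(d)] For a smooth layer, let $S_l^0$ be the diagonal matrix of the derivatives of $\sigma_l$ at $h_l^0$. Multiplication by $S_l^0$ preserves size. Indeed $\|S_l^0\|_\op\le1$, and the derivatives that fall on it have total squared norm at most $\sum_i\|\nabla h_{l,i}^0\|^2\|A_i\|^2\le K^\bullet$.

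\item[(e)] Multiplication by $\mathrm{diag}(w)$ preserves size for any vector $w(\theta,\theta')$ with $\|w\|\le K^\bullet$. Indeed $\mathrm{diag}(w)Az=\tilde A(w\otimes z)$, where row $i$ of $\tilde A$ is $e_i\otimes A_i$. The map $A\mapsto\tilde A$ is a linear isometry, so $K^\bullet\tilde A$ is tame.
\end{enumerate}

By \eqref{forward}, (a) and (b), every $\phi_l$ has size $1$.

Let $S_l$ be the diagonal matrix of the secant slopes of $\sigma_l$ between $h_l'$ and $h_l$, so that $\delta\sigma_l(h_l)=S_l\,\delta h_l$ and $\|S_l\|_\op\le1$. At coinciding entries we use the derivative for a smooth layer, and zero otherwise. Define the backward vectors
\begin{equation}
p_L=1,\qquad p_l=S_l\,W_{l+1}'^{\,T}\,p_{l+1}/\sqrt{n_l}.
\end{equation}
Iterating $\delta h_l=\delta W_l\,\phi_l+W_l'\,\delta\phi_l$ gives
\begin{equation}
\delta f=\sum_{l=1}^L(p_l\phi_l^T)\cdot\delta W_l .
\label{telescope}
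\end{equation}

We show by downward induction that every $p_l$ has size $N_*$. This is clear for $p_L$. For a non-smooth layer it follows from (a), since $\|p_l\|\le K^\bullet$ and $n_l\le N_*$. For a smooth layer, split $W_{l+1}'=W_{l+1}^0+U_{l+1}'$. Rule (c) applies to the first part, and (a) applies to the second because $\|U_{l+1}'^{\,T}p_{l+1}\|/\sqrt{n_l}\le K^\bullet/\sqrt{n_l}$. So $W_{l+1}'^{\,T}p_{l+1}/\sqrt{n_l}$ has size $N_*$. Next, $S_l=S_l^0+\mathrm{diag}(w)$ with
\begin{equation}
\|w\|\le\|h_l-h_l^0\|+\|h_l'-h_l^0\|\le K^\bullet .
\end{equation}
Rules (d), (e) and (b) complete the induction. The number of times that the rules are used depends only on $L$.

By \eqref{telescope} and (b), there is thus a tame $A$ such that
\begin{equation}
(\delta\ell_1)^2\le(\delta f)^2\le N_*\|A^T\delta\theta\|^2\qquad\text{for all }\theta,\theta'\in\mathcal B .
\label{envelope}
\end{equation}

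\subsection*{Applying the sum rule}

Let $M=AA^T$, which is tame, and take $V=Mu$ in Lemma~\ref{lem2}. With $(\dv M)_k=\sum_j\partial_jM_{jk}$, we get
\begin{equation}
\chi\big[\|A^T\delta\theta\|^2\big]=\E\|A\|^2+\E\big[\langle u\rangle\cdot(M\theta_0-\dv M)\big].
\end{equation}
We use the Gaussian divergence inequality \cite[Sec.~1.3]{nualart}. It states that, if $\theta_0$ is standard Gaussian and a vector field $v$ and its weak gradient are square integrable, then $\E(v\cdot\theta_0-\dv v)^2\le\E\|v\|^2+\E\|\nabla v\|^2$. Applying it to each column of $M$ and using the Cauchy--Schwarz inequality, we obtain for large $\beta$
\begin{equation}
\chi\big[\|A^T\delta\theta\|^2\big]\le\E\|A\|^2+\sqrt{\rho_\beta\,\E\big(\|M\|^2+\|\nabla M\|^2\big)}\le C .
\end{equation}
Together with \eqref{loc} and \eqref{envelope}, this gives $\limsup_\beta\chi[(\delta\ell_1)^2]\le CN_*$. Lemma~\ref{lem1} with $b=2$ concludes the proof. \qed

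\section{Proofs of the lower bounds}
\label{appD}

For global minimisers, \eqref{split} gives $\Delta\epsilon\ge\E[\min\cL-\min\cL_P]$. Fix $\theta_0$, let $\theta_a$ minimise $\cL$, and let $\theta_b\in\Theta$, both chosen independently of $\mathcal T$. Then
\begin{equation}
\min\cL-\E_{\mathcal T}\min\cL_P\ge\E_{\mathcal T}\big(\cL_P(\theta_a)-\cL_P(\theta_b)\big)_+ .
\label{twopoint}
\end{equation}
The left side is non-negative for every $\theta_0$, so we may restrict the average over $\theta_0$ to any event.

\subsection*{Proof of Proposition~\ref{prop1}}

The network can represent a small positive multiple of $\mathrm{ReLU}(x_1)$, whose risk is below that of the zero function. For small $\lambda$, a minimiser $\theta_a$ of $\cL$ therefore computes a non-zero function $f$.

This function is positively homogeneous and piecewise linear. As $D\ge2$, it is not a multiple of $\|x\|$, so it is not constant on the unit sphere. The sphere is connected, so $(f-1)^2$ is not constant on it either. Hence there is an orthogonal matrix $Q$ for which
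\begin{equation}
\zeta(x)=(f(x)-\|x\|)^2-(f(Qx)-\|x\|)^2
\end{equation}
does not vanish identically. By continuity, homogeneity and rotational invariance, $\zeta$ has mean zero and variance $v\in(0,\infty)$.

Let $\theta_b$ be $\theta_a$ with $W_1$ replaced by $W_1Q$, which leaves the norm unchanged. Then \eqref{twopoint} gives $\Delta\epsilon\ge\E(P^{-1}\sum_\mu\zeta(x^\mu))_+$. By the central limit theorem, $\liminf\sqrt P\,\Delta\epsilon\ge\sqrt{v/2\pi}$. \qed

\subsection*{Proof of Proposition~\ref{prop2}}

The output is $f=W_3\,\mathrm{ReLU}(W_2\,\mathrm{ReLU}(W_1))$. The labels are $\bar y+\xi_\mu$, where the $\xi_\mu$ are uniform signs and $\bar y\in[1.9,2.1]$ will be chosen below. With $m=P^{-1}\sum_\mu\xi_\mu$,
\begin{equation}
\cL=1+(f-\bar y)^2+\|u\|^2,\qquad \cL_P=\cL-2m(f-\bar y).
\end{equation}
Let $d_+(\bar y)$ and $d_-(\bar y)$ be the minima of $\sqrt{\cL-1}$ over the parts of $\Theta_3$ where $f\ge1/2$ and $f\le1/2$, respectively. Each is the distance from $(\bar y,\theta_0)$ to a fixed set, and is therefore $1$-Lipschitz. Put $d=d_+-d_-$. The Gaussian Poincar\'e inequality gives $\mathrm{Var}\,d\le4s^2/n$, so
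\begin{equation}
\Pr\big(|d-\E d|>8s/\sqrt n\big)\le1/16 .
\label{cheb}
\end{equation}

Let $\mathcal G$ be the event that all three initial matrices have spectral norm at most $\alpha$, where $0<\alpha\le1$. By Markov's inequality, its probability is at least $15/16$ when $s\le\alpha/96$. On $\mathcal G$, the least value $c(t)$ of $\|u\|^2$ compatible with $f=t$ satisfies
\begin{equation}
3(|t|^{1/3}-\alpha)_+^2\le c(t)\le3(|t|^{1/3}+\alpha)^2\qquad(|t|\le8).
\end{equation}
The lower bound follows from $|f|\le\prod_l(\alpha+\|U_l\|)\le(\alpha+\|u\|/\sqrt3)^3$. For the upper bound, replace the first column of each $W_l^0$ by $|t|^{1/3}e_1$, using the sign of $t$ in the last layer. These weights lie in $\Theta_3$. Outputs with $|t|>8$ cost more than $t=0$ or $t=1$ and can be ignored.

As $\alpha\to0$, the function $(t-\bar y)^2+c(t)$ thus converges uniformly on $|t|\le8$ to $j(t)=(t-\bar y)^2+3|t|^{2/3}$. For $t<0$ we have $j(t)>j(0)$, and for $t>0$
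\begin{equation}
j(t)-j(0)=t\,(t+3t^{-1/3}-2\bar y).
\end{equation}
The function $t+3t^{-1/3}$ has minimum $4$ at $t=1$, and it exceeds $4.27$ on $(0,1/2]$. Hence there are absolute constants $\alpha,c_1>0$ such that, on $\mathcal G$:
\begin{enumerate}
\item[(i)] $d(1.9)\ge c_1$ and $d(2.1)\le-c_1$;
\item[(ii)] for every $\bar y\in[1.9,2.1]$ we have $d_\pm\le3$, and the minimisers defining $d_-$ have $f\le1/4$.
\end{enumerate}

Fix $s<\min\{\alpha/96,\,c_1/8,\,10^{-3}\}$. By (i) and \eqref{cheb}, the continuous function $\E d(\bar y)$ changes sign on $[1.9,2.1]$. Choose $\bar y$ where it vanishes. With probability at least $7/8$, the two restricted minima of $\cL$ then differ by at most $48s/\sqrt n$, while their outputs differ by at least $1/4$.

Use these two minimisers in \eqref{twopoint}. The variable $m$ is symmetric, and H\"older's inequality gives $\E|m|\ge(\E m^2)^{3/2}/(\E m^4)^{1/2}\ge(3P)^{-1/2}$. For $P\le n$ we conclude that
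\begin{equation}
\Delta\epsilon\ge\frac78\left(\frac{\E|m|}4-\frac{48s}{\sqrt n}\right)\ge\frac1{12\sqrt P}.
\end{equation}
This proves the proposition. \qed

\subsection*{Proof of Proposition~\ref{prop3}}

The only weight matrix is a column $w\in\R^n$, and $\Phi_1=1$. Let $\gamma=1/(2\sqrt n)$ and $\Lambda=\gamma\mathbb Z^n$. Split $\Lambda$ into even and odd points according to the sum of their integer coordinates, and set
\begin{equation}
d(w)=\dist(w,\Lambda),\qquad
\psi(w)=\tfrac12\big[\dist(w,\Lambda_{\rm odd})-\dist(w,\Lambda_{\rm even})\big].
\end{equation}
Both functions are $1$-Lipschitz, and $\psi=\pm\gamma/2$ on $\Lambda$ according to parity. The input $x=0$ has probability $1/2$, label $-1$ and output $F=d(w)$. The inputs $x=\pm1$ have probability $1/4$ each, label $x$ and output $F=\psi(w)$. Thus
\begin{equation}
\cL(w)=\tfrac12(1+d)^2+\tfrac12(1+\psi^2)+\lambda\|w-w^0\|^2 .
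\end{equation}

Let $w_a$ be the lattice point nearest to $w^0$, at distance $r\le1/4$. The Lipschitz properties give $\psi^2\ge\gamma^2/4-\gamma d$ and $\|w-w^0\|^2\ge r^2-2rd$. Therefore
\begin{equation}
\cL(w)-\cL(w_a)\ge d\,(1-\gamma/2-2\lambda r)\ge0 .
\end{equation}
Let $t=\min_i\dist(w_i^0,\gamma(\mathbb Z+\frac12))$, and obtain $w_b$ from $w_a$ by rounding the minimising coordinate the other way. If $\|w^0\|\le2$, both points lie in $\Theta_3$. With $m=P^{-1}\sum_\mu x^\mu$,
\begin{equation}
\cL_P(w_a)-\cL_P(w_b)=2\gamma(\pm m-\lambda t),
\end{equation}
where the sign depends only on $w^0$.

It remains to bound the distribution of $t$. The density of $w_i^0$ at $\pm\gamma/2$ exceeds $0.38\sqrt n$. By Markov's inequality, the other coordinates have total squared norm at most $3$ with probability at least $2/3$. For small $v$, the probability that this happens and that $w_i^0$ lies within $v$ of $\pm\gamma/2$ is thus at least $v/(2\gamma)$. The pairwise intersections of these $n$ events have probability $O(v^2)$ at fixed $n$. Hence there is $v_0>0$ such that
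\begin{equation}
\Pr\big(t\le v,\ \|w^0\|\le2\big)\ge\frac{nv}{4\gamma}\qquad(0\le v\le v_0).
\end{equation}
Integrating over $v\in[0,m/\lambda]$, and using \eqref{twopoint} and the symmetry of $m$, we obtain
\begin{equation}
\Delta\epsilon\ge\frac n{4\lambda}\,\E\big[m^2\,\mathbf 1_{0<m\le\lambda v_0}\big]=\frac{n}{16\lambda P}\,(1+o(1)).
\end{equation}
The last step uses $\E m^2=1/(2P)$ and the fact that $\Pr(m>\lambda v_0)$ is exponentially small in $P$. \qed

\end{document}
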